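# The Best Admissible Heuristics Learnable on Grounded Planning Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the strongest admissible, domain-independent heuristics that message-passing neural networks (MPNNs) with sum readout can represent on the grounded planning graphs of Chen, Thiébaux and Trevizan. On every task, the best value is the optimum of a small explicit linear program. On Blocksworld and the $n$-puzzle, this is at most twice the number of unachieved goals. For a STRIPS task in which every action occurs in some plan, no other readout does better on many independent copies of the task, up to an additive constant. We also show that merging parallel edges raises the best value to a nonlinear cost partitioning that dominates the state equation heuristic. That value is EXPTIME-hard to compute, although optimal planning itself is in PSPACE.

## 1 Introduction

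Graph neural networks can be trained on small planning tasks and then used as heuristics on larger tasks, even in new domains. For this purpose, Chen, Thiébaux and Trevizan (2024) introduced the STRIPS learning graph (SLG) and the FDR learning graph (FLG). They showed that MPNNs on these graphs can imitate $h^{\max}$ and $h^{\mathrm{add}}$, and that access to delete effects increases their expressiveness. They also showed that no MPNN approximates $h^+$ or $h^*$ on all tasks.

In this paper we ask what these graphs offer to optimal planning. *If a network never overestimates, how large can its estimate be on a given task?*

Existing results leave this open. Negative results exhibit inputs that a model confuses (Horčík and Šír 2024; Drexler et al. 2024; Chen, Trevizan and Thiébaux 2024), most recently at every Weisfeiler–Leman dimension (Khandelwal and Sheth 2026). They do not say what can be achieved on an arbitrary task. On the positive side, Barral et al. (2026) obtain admissible heuristics by predicting cost partitions, but their abstraction heuristics are evaluated outside the network.

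We answer the question exactly for sum readouts, on every task and with no bound on depth or width. The answer shows that admissible networks get very little out of the delete edges of SLG, because they cannot tell that an action deletes the same proposition that it requires. We repair this with a smaller graph and determine its power as well. For SLG, we also prove an asymptotic bound for arbitrary readouts.

Our method builds on the link between graph covers and linear relaxations of finite constraint problems (Vontobel and Koetter 2005; Ruozzi and Tatikonda 2013; Barto, Butti and Dalmau 2024). Planning adds two obstacles: (1) an action may be used any number of times, and (2) the orders that different propositions impose on actions must fit on one timeline. We overcome the second with a theorem of Jakobsen (2015), which Jakobsen, Sørensen and Conitzer (2016) used to assign times to the moves of games.

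## 2 Background and Notation

**Planning.** A STRIPS task $\Pi=\langle P,A,s_0,G\rangle$ has propositions $P$, actions $A$, an initial state $s_0\subseteq P$ and a goal $G\subseteq P$. An action $a$ requires $\mathrm{pre}(a)$, makes $\mathrm{add}(a)$ true and makes the disjoint set $\mathrm{del}(a)$ false. Distinct actions may have the same description.

An FDR task instead has variables with disjoint finite domains, so we identify facts with values. Here $s_0$ is a total assignment, and $G$, $\mathrm{pre}(a)$ and $\mathrm{eff}(a)$ are partial assignments. We put $\mathrm{add}(a)=\mathrm{eff}(a)$.

The graphs do not encode costs, so all actions cost 1. The optimal plan cost is $h^*(\Pi)\in\mathbb N\cup\{\infty\}$, and $h^+(\Pi)$ is that of the delete relaxation. We write $k\Pi$ for the disjoint union of $k$ copies of $\Pi$, and $[\cdot]$ for the indicator of a condition.

The *state equation heuristic* $h^{\mathrm{SEQ}}$ (van den Briel et al. 2007; Bonet 2013) of a STRIPS task is the minimum of $\sum_a x_a$ over $x\ge0$ such that, for all $p$,
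$$\sum_{a:\,p\in \mathrm{add}(a)\setminus \mathrm{pre}(a)}x_a\;-\sum_{a:\,p\in \mathrm{pre}(a)\cap \mathrm{del}(a)}x_a\;\ge\;[p\in G]-[p\in s_0].\tag{1}$$
A minimum over an empty set is $\infty$.

**Graph neural networks.** Graphs have node features and labelled undirected edges. The colour $\mathrm{col}_0(u)$ is the feature vector of $u$. The colour $\mathrm{col}_{t+1}(u)$ consists of $\mathrm{col}_t(u)$ and the multiset of pairs $(\iota,\mathrm{col}_t(v))$, one for each edge from $u$ to a node $v$ with label $\iota$.

An $L$-layer MPNN $F$ computes embeddings $\mathbf h_u$ that depend only on $\mathrm{col}_L(u)$, and applies a readout to their multiset. Our upper bounds use no other property of its layers. We write $F(\Pi)$ for its output on the graph of $\Pi$.

We call $F$ *additive* if its output is $\sum_u f(\mathbf h_u)$ for a real-valued function $f$, which may take negative values. Linear models over Weisfeiler–Leman colour counts have this form. We call $F$ *admissible* if $F(\Pi)\le h^*(\Pi)$ for all tasks $\Pi$, which is the guarantee that a domain-independent optimal planner needs.

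## 3 Representation

### Grounded Graphs

SLG has a node for each action and each proposition. It joins $a$ to $p$ by an edge labelled $\iota\in\{\mathrm{pre},\mathrm{add},\mathrm{del}\}$ whenever $p\in\iota(a)$. FLG has nodes for actions, variables and values. It joins variables to their values, and actions to values by pre and eff edges. In both graphs, features give the kind of each node and its membership in $s_0$ and $G$.

An action that requires and deletes $p$ has two parallel edges to $p$ in SLG, and these carry separate messages. Our third graph fuses them.

**Definition 3.1.** The *merged learning graph* (MLG) of a STRIPS task has the nodes and features of SLG. It joins $a$ to $p$ by a single edge labelled $\{\iota: p\in\iota(a)\}$ whenever this set is nonempty.

**Definition 3.2.** The *ceiling* of $\mathcal G\in\{\mathrm{SLG},\mathrm{FLG},\mathrm{MLG}\}$ is the heuristic
$$h^{\mathcal G}(\Pi)=\sup\{F(\Pi): F\text{ is an admissible additive MPNN on }\mathcal G\}.$$

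### Cells and Lifts

A *cell* is a proposition node, or a variable node together with its values. Let $E$ be the set of edges between actions and cells, and let $E_a$ and $E_C$ be those at action $a$ and cell $C$.

Each cell is an automaton over the alphabet $E_C$. Its states are the truth values of the proposition or the values of the variable, and it starts as $s_0$ prescribes. A pre edge can be read only when its fact holds. An add, del or eff edge sets the state. A merged edge performs its test and then its effect.

A word is *legal* if it can be read and ends in a state consistent with $G$. Let $R_C\subseteq\mathbb N^{E_C}$ be the set of letter-count vectors of legal words. The *trace* of an action sequence on $C$ replaces each action by its edges to $C$, with the pre edge first. A sequence is a plan exactly when all its traces are legal.

**Definition 3.3.** A *$k$-lift* of $\mathcal G(\Pi)$ consists of $k$ copies of each action and each cell. Every edge in $E$ is replaced by a perfect matching, with the same label, between the copies of its two ends.

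A lift is again the graph of a task. Indeed, it inherits the disjointness of add and delete lists, and the limit of one precondition and one effect per FDR variable. By induction on $t$, every copy of a node $u$ has colour $\mathrm{col}_t(u)$. Hence no MPNN distinguishes a $k$-lift from $k\Pi$.

**Definition 3.4.** The *count program* of $\mathcal G(\Pi)$ chooses a probability law $\mu_a$ on $\mathbb N$ for each action and a law $\nu_C$ on $R_C$ for each cell. For each edge $e$ between $a$ and $C$, coordinate $e$ of $\nu_C$ must have law $\mu_a$. The value $H^{\mathcal G}(\Pi)$ is the infimum of the sum of the means of the $\mu_a$.

Operator-counting heuristics (Pommerening et al. 2014) make their constraints agree on one number per action. Here they must agree on a whole distribution.

For the dual program, give each $e\in E$ a *price function* $\varphi_e:\mathbb N\to\mathbb R$ that is eventually constant, and put
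$$D(\varphi)=\sum_a\min_{n\in\mathbb N}\Big(n-\sum_{e\in E_a}\varphi_e(n)\Big)+\sum_C\min_{r\in R_C}\sum_{e\in E_C}\varphi_e(r_e).\tag{2}$$
Substituting the action counts of a plan shows that $D(\varphi)\le h^*(\Pi)$. This is a variant of general cost partitioning over atomic projections (Pommerening et al. 2015, 2019), in which the price of using an action $n$ times need not be linear in $n$.

## 4 Expressiveness

Proofs of all theorems are given in the appendix.

We first characterise the ceiling of all three graphs. In one direction, a network can evaluate (2). In the other, we turn a solution of the count program into a lift that has a cheap plan once a small fraction of its cells is removed. An additive network barely notices the removal.

**Theorem 4.1 (The ceiling is a nonlinear cost partitioning).** *For $\mathcal G\in\{\mathrm{SLG},\mathrm{FLG},\mathrm{MLG}\}$ and every task $\Pi$,*
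$$h^{\mathcal G}(\Pi)=H^{\mathcal G}(\Pi)=\sup_\varphi D(\varphi).$$
*ReLU networks with sum aggregation suffice to approach this value. Moreover, every admissible MPNN with readout $\psi(\sum_u\mathbf h_u)$, where $\psi$ is Lipschitz, satisfies $\limsup_k F(k\Pi)/k\le H^{\mathcal G}(\Pi)$.*

The last statement covers sum pooling followed by any feedforward ReLU network.

On SLG and FLG the count program collapses, because a cell cannot pair a precondition with an effect. Define the *demands* of a STRIPS action by
$$\mathrm{dem}(a)=(\mathrm{pre}(a)\setminus s_0)\cup(\mathrm{del}(a)\cap G\cap s_0).$$
For an FDR action, replace the second set by the values $g\in G\cap s_0$ such that $\mathrm{pre}(a)\cup\mathrm{eff}(a)$ contains another value of the same variable. Write $y_p=\sum_{b:\,p\in\mathrm{add}(b)}x_b$. Let $h^{\mathrm{LP}}(\Pi)$ be the minimum of $\sum_a x_a$ over $x\in[0,1]^A$ subject to
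$$y_p\ge1\quad(p\in G\setminus s_0),\qquad y_p\ge x_a\quad(a\in A,\ p\in\mathrm{dem}(a)).\tag{3}$$
For delete-free tasks, this is closely related to the linear relaxation of the model of Imai and Fukunaga (2015) without its ordering constraints.

**Theorem 4.2 (The ceilings of SLG and FLG are a small linear program).** *We have $h^{\mathrm{SLG}}=h^{\mathrm{LP}}$ on STRIPS tasks and $h^{\mathrm{FLG}}=h^{\mathrm{LP}}$ on FDR tasks. On SLG, the ceiling of every task is approached by a single family of admissible ReLU networks of constant width, indexed by a depth and two scalars.*

An unrestricted readout can memorise $h^*$ on any one task that colour refinement identifies, so its limits appear only as tasks grow. The next theorem builds exact lifts, with no cells removed, and therefore applies to every readout.

**Theorem 4.3 (Other readouts do not help on SLG).** *Let $\Pi$ be a solvable STRIPS task in which every action occurs in some plan. There is a constant $c_\Pi$ such that, for every $k\ge1$, some $k$-lift of $\mathrm{SLG}(\Pi)$ has a plan of cost at most $k\,h^{\mathrm{LP}}(\Pi)+c_\Pi$. Consequently,*
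$$k\,h^{\mathrm{LP}}(\Pi)\;\le\;\sup_F F(k\Pi)\;\le\;k\,h^{\mathrm{LP}}(\Pi)+c_\Pi,$$
*where $F$ ranges over all admissible MPNNs on SLG, of any depth and with any readout.*

Merged edges let a cell count how often its proposition is consumed.

**Theorem 4.4 (MLG recovers the state equation).** *On all STRIPS tasks, $h^{\mathrm{MLG}}\ge\max(h^{\mathrm{LP}},h^{\mathrm{SEQ}})$. If $\mathrm{pre}(a)=\mathrm{del}(a)$ for every action of $\Pi$, then $h^{\mathrm{MLG}}(\Pi)=h^{\mathrm{SEQ}}(\Pi)$.*

One might expect $h^{\mathrm{MLG}}$ to be obtained by combining (1) and (3) into one linear program. However, the distribution of a single action count can encode a set of configurations of an alternating Turing machine.

**Theorem 4.5 (The ceiling of MLG is EXPTIME-hard).** *Deciding whether $h^{\mathrm{MLG}}(\Pi)<\infty$ is EXPTIME-hard.*

Thus the ceiling of SLG is computable in polynomial time, while that of MLG provably is not. Unless PSPACE = EXPTIME, the latter is harder to compute than $h^*$ itself (Bylander 1994).

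## 5 Examples

**How much do delete edges contribute?** In SLG they enter (3) only when they point to goals that already hold. If $G\cap s_0=\emptyset$, a task and its delete relaxation have the same ceiling. Every admissible additive MPNN on SLG is then at most $h^+$.

**What happens on standard benchmarks?** Consider four-operator Blocksworld and the $n$-puzzle, with static facts and unreachable actions removed. Every action satisfies $\mathrm{pre}(a)=\mathrm{del}(a)$, and has an inverse that exchanges its precondition and add list.

In a solvable task, set $x_a=1$ for one achiever of each unachieved goal and for its inverse, and set $x_a=0$ otherwise. Each chosen action has its demands added by its inverse, so (3) holds. Therefore
$$h^{\mathrm{SLG}}(\Pi)\le2\,|G\setminus s_0|,\qquad h^{\mathrm{MLG}}(\Pi)=h^{\mathrm{SEQ}}(\Pi).$$
In the $n$-puzzle, (1) forces a unit flow from each tile's position to its goal. The ceiling is thus at most twice the number of misplaced tiles on SLG, and at least the Manhattan distance on MLG.

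**Can LM-cut be learned approximately?** Let $\Pi_n$ ask an agent to walk from one end of an undirected path with $n\ge2$ edges to the other. On $k\Pi_n$, the heuristics $h^*$, $h^+$, $h^{\mathrm{SEQ}}$ and LM-cut (Helmert and Domshlak 2009) all equal $kn$. Since $h^{\mathrm{LP}}(\Pi_n)=2$, Theorem 4.3 bounds every admissible MPNN on SLG by $2k+c_{\Pi_n}$. A constant-factor approximation of any of these heuristics could be rescaled to an admissible one. Taking $n$ and then $k$ large shows that no MPNN on SLG provides one.

## 6 Conclusion

We have identified the best admissible heuristics that additive MPNNs can represent on SLG, FLG and MLG. The first two graphs are limited by a small linear program. Merging the parallel edges of SLG recovers the state equation and leads to an EXPTIME-hard ceiling.

These results concern representation, and say nothing about training. They also rely on admissibility across all tasks, so a network that need only be admissible on one domain may do better. We leave open the corresponding question for lifted graphs, analogues of Theorem 4.3 for FLG and MLG, and the decidability of $h^{\mathrm{MLG}}(\Pi)<\infty$.

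## A Proofs of Theorems

We use the following result.

**Lemma A.1 (Jakobsen 2015, Corollary 17).** *For all $n$ and $\varepsilon>0$, there are bounded random integers $X_1<\dots<X_n$ with the following property. Whenever $I,J\subseteq\{1,\dots,n\}$ have equal size, the laws of $\{X_i:i\in I\}$ and $\{X_j:j\in J\}$ are within $\varepsilon$ in total variation.*

### Theorem 4.1 (The ceiling is a nonlinear cost partitioning)

*Proof.* We show $h^{\mathcal G}\le H^{\mathcal G}\le\sup D\le h^{\mathcal G}$.

**Step 1: a cheap task close to a lift.** Take a solution of the count program with cost $z<\infty$, and let $\varepsilon>0$. Fix a legal word $w(r)$ for each $r\in R_C$. Choose $n$ so that, under every $\nu_C$, this word is longer than $n$ with probability at most $\varepsilon$. Let $X$ be given by Lemma A.1. We define two random objects.

- A *schedule* for $a$ draws $j\sim\mu_a$ and an independent $X$. It equals $\{X_1,\dots,X_j\}$ if $j\le n$, and is empty otherwise.
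- A *timetable* for $C$ draws $r\sim\nu_C$ and an independent $X$. If $|w(r)|\le n$, its entry at $e\in E_C$ is $\{X_i:w(r)_i=e\}$. Otherwise every entry is a failure symbol.

Let $e$ join $a$ and $C$. Since $r_e$ has law $\mu_a$, we may couple $j=r_e$. Conditioning on $r$ and applying Lemma A.1 shows that the schedule and the entry at $e$ have laws within $2\varepsilon$.

Make $k$ copies of every action and cell, with independent schedules and timetables. These take finitely many values. By the law of large numbers, for all large $k$ there is an outcome in which:

- the schedules have total size at most $k(z+\varepsilon)$;
- for each $e$, the empirical laws of the $k$ schedules and the $k$ entries are within $3\varepsilon$.

For each $e$, we can therefore match action copies to cell copies so that schedule and entry differ in at most $3\varepsilon k$ pairs. These matchings define a $k$-lift. Remove every cell copy that belongs to a differing pair, and call the resulting task $\Pi'$. At most $3\varepsilon k|E|$ cells are removed.

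Execute each action copy at the times in its schedule, breaking ties arbitrarily. At a surviving cell, the entries are disjoint sets of times and equal the schedules of the adjacent actions. The trace on that cell is therefore its word $w(r)$, which is legal. Hence $h^*(\Pi')\le k(z+\varepsilon)$.

**Step 2: $h^{\mathcal G}\le H^{\mathcal G}$.** Let $F=\psi(S)$ be admissible, where $S=\sum_u\mathbf h_u$ and $\psi$ is Lipschitz. The lift and $k\Pi$ have the same value of $S$. Removing a cell affects only nodes within distance $L$ of it. Degrees and cell sizes are bounded by those in $\Pi$, so boundedly many nodes are affected and only finitely many embeddings can occur. Thus, for a constant $K$ depending only on $F$ and $\Pi$, and all large $k$,
$$F(k\Pi)\le F(\Pi')+K\varepsilon k\le k(z+\varepsilon+K\varepsilon).$$
This proves $\limsup_kF(k\Pi)/k\le H^{\mathcal G}(\Pi)$. An additive network is the special case in which $f$ is absorbed into the last layer and $\psi$ is the identity. It satisfies $F(k\Pi)=kF(\Pi)$, so $F(\Pi)\le H^{\mathcal G}(\Pi)$.

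**Step 3: $H^{\mathcal G}\le\sup D$.** If some $R_C$ is empty, then $D=\infty$. Otherwise, cap all counts at $N$, replacing each $r\in R_C$ by its coordinatewise minimum with $N$. The count program becomes a finite linear program, with value $z_N\in[0,\infty]$. Dualising its marginal constraints shows that $z_N$ is the supremum of $D(\varphi)$ over prices that are constant from $N$ onwards.

Suppose that $z_N\le z<\infty$ for all $N$. In optimal solutions, every coordinate has mean at most $z$. The laws therefore form tight families on countable sets, and a subsequence converges in total variation. The limit satisfies the marginal constraints, and has cost at most $z$ by Fatou's lemma.

A vector with positive limiting mass is a capped vector for some $N$ larger than all its entries, so it lies in $R_C$. Hence $H^{\mathcal G}(\Pi)\le z$.

**Step 4: prices can be made to depend only on colours.** Assume for now that all $R_C$ are nonempty. We average over colour classes, following Grohe et al. (2014). Let colour refinement on $\mathcal G(\Pi)$ be stable at round $L$. The *type* of an edge in $E$ consists of its label and the round-$L$ colours of its ends. Let $\bar\varphi_e$ be the average of $\varphi$ over the edges of the same type as $e$.

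Each term of (2) has a *root* $u$, which is an action, proposition or variable node. Denote the term by $T_u$ and its edge set by $E_u$. View $u$, its values if any, and $E_u$ as a rooted tree with the members of $E_u$ as leaves. The term is a concave function of the prices on these leaves, and is invariant under tree isomorphisms that preserve features and labels.

By stability, roots of equal colour have trees that are isomorphic by a map preserving colours and types. Such a map can be chosen to send a given edge to any edge of the same type in the other tree. Also, the type of an edge determines the colours of its two roots.

Choose $u'$ uniformly from the colour class of $u$, and then choose such an isomorphism uniformly. The image of each $e\in E_u$ is uniform among all edges of its type. By Jensen's inequality, $T_u(\bar\varphi)$ is at least the class average of $T_{u'}(\varphi)$. Summing over $u$ gives $D(\bar\varphi)\ge D(\varphi)$.

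**Step 5: $\sup D\le h^{\mathcal G}$.** Extend $\bar\varphi$ to all tasks by type, with price zero on types absent from $\Pi$. Let $\beta$ bound the absolute values of all prices. In every task, $T_u+\beta|E_u|$ is nonnegative and is determined by $\mathrm{col}_{L+2}(u)$. Define node outputs as follows.

- A root whose round-$(L+2)$ colour occurs in $\Pi$ outputs $T_u+\beta|E_u|$. Other nodes output zero.
- Each action $a$ subtracts $2\beta|E_a|$ from its output.

Every edge of $E$ belongs to exactly two terms. The total is therefore at most $D(\bar\varphi)\le h^*$ on every task, and equals $D(\bar\varphi)$ on $\Pi$. If some $R_C$ is empty, use zero prices and replace the infinite terms by an arbitrarily large constant.

This network only needs to compute degrees and recognise finitely many colours, which ReLU networks with sum aggregation do exactly. By induction, the indicator of a colour is
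$$\mathrm{ReLU}\Big(\text{indicator of its previous colour}-\sum|\text{count}-\text{required count}|\Big).$$
Here the counts are the degree and, for each label and previously recognised colour, the number of edges with that label leading to that colour. ∎

### Theorem 4.2 (The ceilings of SLG and FLG are a small linear program)

*Proof.* By Theorem 4.1, the two equalities follow from $H^{\mathcal G}=h^{\mathrm{LP}}$.

**The inequality $h^{\mathrm{LP}}\le H^{\mathcal G}$.** Given a solution of the count program, put $x_a=1-\mu_a(0)$, which is at most the mean of $\mu_a$. If $p\in G\setminus s_0$, every legal word of its cell contains an edge adding $p$. If an edge $e$ of $a$ witnesses $p\in\mathrm{dem}(a)$, every legal word containing $e$ contains an edge adding $p$. The union bound gives (3).

**The inequality $H^{\mathcal G}\le h^{\mathrm{LP}}$.** Let $x$ satisfy (3), and let $\mu_a$ be Bernoulli with mean $x_a$. Fix a cell. If it is a variable whose goal value $g$ lies in $s_0$, put $t=\min(1,y_g)$. Otherwise put $t=1$. By (3), we have $x_a\le t$ whenever $a$ adds a fact of the cell or requires one outside $s_0$.

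Draw $U$ uniformly from $[0,1)$. Select a pre or del edge of $a$ when $U<x_a$. For each fact $p$, give the edges adding $p$ consecutive arcs, starting at 0, on the circle $[0,t)$. The edge of action $b$ gets an arc of length $x_b$, and is selected when $U$ lies in that arc.

Each edge is selected with the correct probability, and $p$ is added exactly when $U<\min(t,y_p)$. By (3), the selected edges have three properties:

- every goal outside $s_0$ is added;
- every required fact outside $s_0$ is added;
- a goal in $s_0$ is added if any selected edge makes it false.

We order them into a legal word. For a proposition that is added, take deletes, then adds, then preconditions. For one that is not added, take preconditions and then deletes.

For a variable, first take the preconditions on its initial value. Then go through its values, with the goal value last, taking the effects on each value followed by its remaining preconditions. The three properties make these words legal, so we obtain a solution of cost $\sum_a x_a$.

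**Constant width.** We unroll an optimisation method, as is common for MPNNs on linear programs (e.g. Qian, Chételat and Morris 2024). Write (3) as $Mx\ge b$. For $\rho>0$, put
$$\lambda(x)=\rho(b-Mx)_+,\qquad Q(x)=\sum_ax_a+\tfrac\rho2\|(b-Mx)_+\|^2,$$
so that $\nabla Q(x)=\mathbf 1-M^\top\lambda(x)$. Starting at zero, the network performs $T$ steps of projected gradient descent on $Q$ over $[0,1]^A$, with step size $\eta$. It then outputs
$$\Lambda(x)=\sum_{p\in G\setminus s_0}\rho(1-y_p)_++\sum_a\min\big(0,\nabla Q(x)_a\big).$$

A gradient takes three ReLU layers of constant width. Propositions compute $y_p$, then sum their multipliers, and finally actions compute their gradient entries. Each demand corresponds to one edge, along which the multiplier $\rho(x_a-y_p)_+$ is computed as a message.

The output is the Lagrangian bound
$$\Lambda(x)=\min_{x'\in[0,1]^A}\Big(\sum_ax'_a+\lambda(x)\cdot(b-Mx')\Big).$$
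It is therefore at most $h^{\mathrm{LP}}\le h^*$, for all $\rho,\eta,T$ and all tasks.

The bracket is at least $Q(x)+\nabla Q(x)\cdot(x'-x)$, so $\Lambda(x)\ge\min Q$ at any minimiser of $Q$ on the box. For small $\eta$ the iterates converge to a minimiser, and $\Lambda$ is continuous. Finally, compactness of the box gives $\min Q\to h^{\mathrm{LP}}(\Pi)$ as $\rho\to\infty$. ∎

### Theorem 4.3 (Other readouts do not help on SLG)

*Proof.* The lower bound on $\sup_F$ follows from Theorem 4.2. The upper bound follows from the existence of the lift, which no MPNN distinguishes from $k\Pi$. It remains to construct the lift.

**Blocks.** Let $x$ be a rational optimum of (3), with common denominator $q$. Define a $q$-lift $B$ with copies indexed by $1,\dots,q$, and call the first $qx_a$ copies of $a$ *active*. Pre and del edges join equal indices. For each $p$, attach the add edges of active copies to successive copies of $p$, starting at 1 and continuing modulo $q$. Complete each matching arbitrarily.

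A copy of $p$ is *supplied* if an active action adds it. The supplied copies are the first $\min(q,qy_p)$. An unsupplied copy is *fragile* if $p\in s_0\setminus G$.

By (3), the remaining copies impose no condition on the order of active actions. If $p\notin s_0$, such a copy is neither a goal nor required by an active action. If $p\in s_0\cap G$, no active action deletes it.

**An order on actions.** Fix a plan $\pi$ of $\Pi$. For $p\in s_0$, consider the last state along $\pi$ in which $p$ holds. If the next action exists and requires $p$, call it the *last consumer* of $p$. No other action requiring $p$ occurs after that state.

Order $A$ by decreasing position of last occurrence in $\pi$, with absent actions at the end. The last consumer of $p$ then precedes all other actions requiring $p$. Take copies $B_1,\dots,B_m$ of $B$. At stage $i$, execute the active actions of $B_i$ once each, in this order.

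**Rewiring.** We rewire certain edges of $B$ between an active copy of $a$ and a copy of $p$. Each such edge gets its own *helper*, which is a fresh copy of $\Pi$ with a plan cut into two parts. The prefix runs at stage 0 and the suffix at stage $m+1$.

Arrange the helper and $B_1,\dots,B_m$ in a cycle. Each member contains a version of the edge. To *advance* the edge, move the proposition end of every version to the next member of the cycle. To *delay* it, move that end to the previous member. Both operations preserve the property of being a lift.

| Case | Copy of $p$ | Edge | Operation | Helper's plan and cut |
|---|---|---|---|---|
| 1 | supplied | del | advance | a plan containing $a$, just after the last $a$ |
| 2 | supplied | pre | delay | a plan containing $a$, just before the first $a$ |
| 3 | fragile | pre, $a$ not the last consumer of $p$ | advance | $\pi$, at the last state where $p$ holds |
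| 4 | fragile | del, $p\notin\mathrm{pre}(a)$ | delay | a plan containing $a$, just before the first $a$ |

For an advanced edge, the helper's $a$ occurs only in the prefix. For a delayed edge, it occurs only in the suffix. A proposition of $B_j$ thus meets advanced edges only at stage $j-1$ and delayed edges only at stage $j+1$.

**Validity in the blocks.** A supplied copy in $B_j$ is deleted only at stage $j-1$, added at stage $j$, and required only at stage $j+1$. It ends true, so its trace is legal.

A fragile copy in $B_j$ starts true, is not a goal, and is not deleted before stage $j$. All requirements on it occur at stage $j-1$, except that of the equally indexed copy of the last consumer at stage $j$. Every other action deleting it at stage $j$ is a copy of a different action requiring $p$, and hence comes later. Its trace is legal too.

**Validity in the helpers.** Only the trace of $p$ changes.

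- In case 1, $p$ loses the deletions by $a$. It gains a deletion at the cut, where it was false in the original run.
- In cases 2 and 3, its values are unchanged. It is true at the cut, when a block action requires it.
- In case 4, it loses the deletions by $a$ and is deleted at the cut. The next action is $a$, which does not require $p$ and would have deleted it.

Preconditions and goals are positive, so all these traces are legal.

The number $g$ of helpers and their plans do not depend on $m$. We have built an $(mq+g)$-lift with a plan of cost $mq\,h^{\mathrm{LP}}(\Pi)+O(1)$. For $k\ge q+g$, take $m=\lfloor(k-g)/q\rfloor$ and add fewer than $q$ copies of $\Pi$. For smaller $k$, use $k\Pi$. ∎

### Theorem 4.4 (MLG recovers the state equation)

*Proof.* The union bound in the proof of Theorem 4.2 also applies to MLG, and gives $H^{\mathrm{MLG}}\ge h^{\mathrm{LP}}$.

In a legal word, every $\{\mathrm{pre},\mathrm{del}\}$ letter changes true to false, and only $\{\mathrm{add}\}$ letters change false to true. Its counts therefore satisfy (1). Taking expectations gives $H^{\mathrm{MLG}}\ge h^{\mathrm{SEQ}}$.

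If a cell has only these two labels, then $R_C$ consists of *all* nonnegative integer vectors satisfying its inequality (1). To obtain a legal word, alternate the two kinds of letter, start with a consumer exactly when $p\in s_0$ and there is one, and put surplus adds last.

Now suppose that $\mathrm{pre}(a)=\mathrm{del}(a)$ for all $a$, so that every cell is of this kind. Let $x\ge0$ satisfy (1), and let $\mu_a$ be the unique law on $\{\lfloor x_a\rfloor,\lceil x_a\rceil\}$ with mean $x_a$.

For one cell, intersect the box $\prod_a[\lfloor x_a\rfloor,\lceil x_a\rceil]$ with its inequality. A single $\{0,\pm1\}$ row together with box constraints is totally unimodular. Hence $x$ is a convex combination of integer points of this polytope, which defines $\nu_C$ with the required marginals. Thus $H^{\mathrm{MLG}}\le h^{\mathrm{SEQ}}$, and Theorem 4.1 completes the proof. ∎

### Theorem 4.5 (The ceiling of MLG is EXPTIME-hard)

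*Proof.* By Theorem 4.1, we may work with solutions of the count program that have finite means.

**A hard problem.** Let a circuit describe a ternary relation $R$ on $\ell$-bit strings that is symmetric in its last two arguments. Call a set $S$ *closed* if every $c\in S$ has $c_1,c_2\in S$ with $(c,c_1,c_2)\in R$. We claim that deciding whether a nonempty closed set exists is EXPTIME-hard.

Alternating polynomial space equals EXPTIME (Chandra, Kozen and Stockmeyer 1981). Take such a machine with binary branching and initial configuration $c_0$. Add a step counter that rejects on overflow, so that the whole configuration graph is acyclic. Let $R$ contain:

- $(c,c_1,c_2)$ if $c$ is universal and $c_1,c_2$ are its successors, in either order;
- $(c,c',c')$ if $c$ is existential and $c'$ is a successor;
- $(c,c_0,c_0)$ if $c$ halts and accepts.

If the machine accepts, the configurations from which it accepts form a nonempty closed set. Conversely, induction along the acyclic graph shows that it accepts from every member of a closed set. A nonempty closed set contains a halting configuration, and therefore contains $c_0$. This proves the claim.

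**Constraints.** Write $n_a$ for the count of action $a$. One fresh proposition expresses either of the following.

- The inequality $\sum_{a\in I}n_a\le\sum_{b\in J}n_b+\delta$, for disjoint $I,J$ and $\delta\in\{-1,0,1\}$. The actions in $I$ require and delete the proposition, those in $J$ add it, and $[p\in s_0]-[p\in G]=\delta$.
- The implication $n_a>0\Rightarrow n_b>0$. The proposition lies outside $s_0\cup G$, is required by $a$, and is added by $b$.

A solution gives each action a law such that each constraint holds almost surely under its own coupling. Two opposite inequalities express an equation: they force equal finite means, so each is almost surely tight. Starting from $n_a=1$, copying and addition produce an action whose count is any given constant $u$, using $O(\log u)$ constraints.

**Switches.** For $u\ge1$, take fresh actions $a,a',b,b'$ and impose
$$n_a+n_{a'}=u,\quad n_b+n_{b'}\le1,\quad n_a>0\Rightarrow n_b>0,\quad n_{a'}>0\Rightarrow n_{b'}>0.$$
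Then $\Pr(n_a>0)+\Pr(n_a<u)\le\mathbb E\,n_b+\mathbb E\,n_{b'}\le1$, so $n_a\in\{0,u\}$ almost surely. Every law on $\{0,u\}$ extends to a solution. We call $a$ a *switch* of weight $u$.

**Registers.** For $i=0,1,2$, equate the count of a new action $v_i$ with a sum of fresh switches of weights $2^{i\ell},\dots,2^{i\ell+\ell-1}$. Then $n_{v_i}=2^{i\ell}Y_i$, where $Y_i$ may have any law on $\ell$-bit strings.

**Relations.** Let a NAND circuit describe a ternary relation $R'$. A gate with inputs $\alpha,\alpha'$ and output $\omega$ is correct exactly when $\alpha+\alpha'+2\omega+\sigma=3$ for some bit $\sigma$. Write these equations, and the equation setting the circuit's output to 1, as the digits of one equation in base 6. No carries occur.

We obtain an equation $\sum_jw_jz_j=W$ in bits $z_j$. With the $3\ell$ inputs listed first, its solutions project exactly onto $R'$. Take fresh switches $b_j$ of weights $2^{3\ell}w_j+[j\le3\ell]\,2^{j-1}$, and impose
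$$n_{v_0}+n_{v_1}+n_{v_2}+2^{3\ell}W=\sum_jn_{b_j}.$$
Let $z_j$ indicate that $n_{b_j}>0$, and compare remainders and quotients modulo $2^{3\ell}$. The equation holds exactly when the first $3\ell$ bits spell $(Y_0,Y_1,Y_2)$ and $\sum_jw_jz_j=W$.

So this constraint is satisfiable exactly when the three register laws have a coupling supported on $R'$. For sufficiency, choose a witness $z$ for each triple and give the fresh switches the induced laws.

**Reduction.** Impose both $R$ and the diagonal relation $\{(c,c,c)\}$ on the same three registers. The task is constructed in polynomial time. Its ceiling is finite exactly when some law on $R$ has three equal marginals.

The support of such a marginal is nonempty and closed. Conversely, let $S$ be nonempty and closed, and fix a triple $(c,c_1,c_2)\in R\cap S^3$ for each $c\in S$. The Markov chain that moves from $c$ to $c_1$ or $c_2$ with equal probability has a stationary law $\mu$. Draw $c\sim\mu$ and list $c_1,c_2$ in random order. The resulting triple lies in $R$, and all three marginals equal $\mu$. ∎
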